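# Near-Optimal Extra-gradient Methods for P-Games via Many Timescales

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uniform P-property is a classical condition under which a multi-player game has a unique equilibrium. It is much weaker than strong monotonicity, and the standard general algorithms for it use Jacobians. We determine its first-order complexity, up to logarithmic factors, for every fixed number of players $N$. We give an uncoupled extra-gradient method in which each player tunes its stepsize on its own timescale. It needs $\tilde O(\kappa\log(1/\epsilon))$ gradient evaluations, where $\kappa$ is the condition number, in any dimension and under arbitrary convex constraints. This matches the lower bound for strongly monotone problems. We also prove that gradient descent ascent (GDA), extra-gradient (EG) and optimistic GDA (OGDA) converge in every such game with suitable constant stepsizes. Their complexity is $\kappa^{\Theta(N)}$, and no constant stepsizes that work for the whole class avoid this growth.

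## 1 Introduction

We study the following $N$-player equilibrium problem:

$$\text{find } x^*\in\mathcal X=\mathcal X_1\times\dots\times\mathcal X_N \text{ with } \langle F_i(x^*),x_i-x_i^*\rangle\ge 0 \text{ for all } i \text{ and } x_i\in\mathcal X_i. \tag{1}$$

Each $\mathcal X_i\subseteq\mathbb R^{d_i}$ is nonempty, closed and convex. If $F_i=\nabla_{x_i}f_i$ for a loss $f_i$ that is convex in $x_i$, the solutions are the Nash equilibria.

First-order theory for (1) mostly assumes strong monotonicity, which bounds the *sum* of the quantities $\langle x_i-y_i,F_i(x)-F_i(y)\rangle$ from below. The uniform P-property [3, 4, 5] bounds only their *maximum*. It still gives a unique equilibrium, and it is a standard tool for complementarity problems, communication games and network games [5, 6, 7]. However, the player attaining the maximum depends on $(x,y)$, and the other terms may be very negative. Gradient play with a common stepsize can then diverge, however small that stepsize is. This leaves a basic question: *does the P-property alone allow the players to reach the equilibrium from their own gradients, and at what cost?*

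Our starting point is the work of Mahdavinia, Deng, Li and Mahdavi [1] on two-player nonconvex minimax problems. In their upper bounds, a fast player tracks its best response, so the slow player sees a well-behaved reduced problem. In their lower bounds, every choice of stepsizes either diverges on one linear instance or is slow on another. We show that the P-property lets the tracking argument be repeated $N$ times, and that it is far cheaper to apply it to the players' *stepsizes* than to their strategies.

| Method | Assumption | Gradient complexity |
|---|---|---|
| EG/OGDA [8, 9] | strongly monotone | $O(\kappa)$ |
| Newton and merit-function methods [5] | uniform P, differentiable | need Jacobians |
| **Algorithm 1** (Theorem 4.2) | uniform P | $\tilde O(\kappa)$ |
| Any deterministic method (classical) | uniform P | $\Omega(\kappa)$ |
| **Constant-step GDA/EG/OGDA** (Theorems 4.3, 5.2) | uniform P | $\tilde O(\kappa^{3N-1})$, $\Omega(\kappa^{N-2})$ |

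*Table 1. Rates for fixed $N$, omitting the factor $\log(1/\epsilon)$.*

**Contributions.**

- We give an uncoupled method with complexity $\tilde O(\kappa\log(1/\epsilon))$ for fixed $N$, which is optimal up to logarithmic factors. To our knowledge, no dimension-free first-order rate was known for this class.
- We prove global linear convergence of projected GDA, EG and OGDA with explicit constant stepsizes. This yields an algorithmic characterization of P-matrices.
- We show that every choice of constant stepsizes that works for the whole class needs $(c\kappa)^{N-2}$ iterations on some game.
- For $P_0$-games, which include monotone games, we obtain the dimension-free complexity $\tilde O(\epsilon^{-N})$.

## 2 Related Work

**Extra-gradient and optimistic methods.** Their linear convergence under strong monotonicity is well known [8, 9, 10]. It extends to games that become strongly monotone after reweighting the players, as in Rosen [11]. Other extensions assume Minty-type inequalities [12]. All these conditions concern a sum over players. The two-timescale analysis in [1] builds on that of Lin, Jin and Jordan [2].

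**P-functions.** Newton and merit-function methods solve differentiable P-function problems [5], and interior-point methods treat linear ones [13]. These methods are centralized and use derivatives of $F$. The distributed methods in [6, 7] rely on more structure, such as monotonicity or a diagonal-dominance condition. Tikhonov regularization of $P_0$-problems is studied in [14].

**Many timescales.** The closest precursor of our constant-stepsize result is the theorem of Fisher and Fuller [15]: a matrix with positive leading principal minors can be stabilized by a positive diagonal scaling. McFadden [16] developed this idea for nonlinear price adjustment, and Leslie and Collins [17] used one timescale per player in finite games. These results are qualitative. Rates for coupled strongly monotone recursions appear in [18].

**Search procedures.** We use three known devices. They are fixed-point iteration for an implicit step [19], bisection on a proximal stepsize [20], and nested bisection for fixed points [21, 22]. Nested bisection on the strategies themselves costs exponentially in the total dimension $\sum_i d_i$, so we apply it to $N$ stepsizes only. Lowering a common bound on all residuals is reminiscent of Lemke's method [23].

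## 3 Problem setup and preliminaries

All norms are Euclidean. We write $\Pi_i$ for the projection onto $\mathcal X_i$, $\mathcal N_i(x_i)$ for its normal cone, and $x_{>j}=(x_{j+1},\dots,x_N)$. Player $i$ is *in equilibrium* at $x$ if $0\in F_i(x)+\mathcal N_i(x_i)$.

**Definition 3.1 (P-properties).** The map $F$ has *P-modulus* $\mu\ge0$ if for all distinct $x,y\in\mathcal X$ there is a player $i$, called a *witness*, with $x_i\ne y_i$ and

$$\langle x_i-y_i,F_i(x)-F_i(y)\rangle\ge\mu\|x_i-y_i\|\,\|x-y\|. \tag{2}$$

If this holds with $\mu=0$, then $F$ is a *$P_0$-map*. The map is *uniformly P* with modulus $\mu>0$ if

$$\max_i\,\langle x_i-y_i,F_i(x)-F_i(y)\rangle\ge\mu\|x-y\|^2\quad\text{for all }x,y\in\mathcal X. \tag{3}$$

Condition (3) is the classical one, and it implies (2) with the same $\mu$. Strong monotonicity with modulus $\mu$ implies (3) with modulus $\mu/N$.

**Definition 3.2 (Residual).** $\operatorname{res}(x)=\max_i\operatorname{dist}\big(0,F_i(x)+\mathcal N_i(x_i)\big)$.

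### 3.1 GDA, EG and OGDA

Give player $i$ a stepsize $\eta_i>0$. Let $H$ be the corresponding block-diagonal matrix and $\Pi$ the projection onto $\mathcal X$. The three methods are

$$x_{t+1}=\Pi(x_t-HF(y_t)),\qquad y_t=\begin{cases}x_t&\text{(GDA)},\\ \Pi(x_t-HF(x_t))&\text{(EG)},\\ \Pi(x_t-HF(y_{t-1}))&\text{(OGDA)},\end{cases} \tag{4}$$

with $y_{-1}=x_0\in\mathcal X$. We take OGDA in its single-call extra-gradient form [10].

### 3.2 Many-timescale extra-gradient

Let $F$ be $\ell$-Lipschitz with P-modulus $\mu>0$, and put $\kappa=\ell/\mu$.

> **Algorithm 1.** The input is $x_0\in\mathcal X$ and a positive $R_0\ge\operatorname{res}(x_0)$, for example $\|F(x_0)\|$. Set
> $$\beta=\frac1{8\kappa},\qquad\sigma=\frac{\beta}{\sqrt N},\qquad m=\big\lceil4N^2\log_2(4608N\kappa^2)\big\rceil.$$
> Each player $j$ holds an interval $I_j$, initially $[0,1]$. In epoch $k=0,1,\dots$, put $a=x_k$ and $R=(1-\beta/2)^kR_0$, and run the following trial for $\tau=1,\dots,m^N$.
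>
> 1. Player $j$ takes the midpoint $u_j$ of $I_j$ and sets $\eta_j=(\sigma+u_j)/(4\ell)$.
> 2. Starting from $y^0=a$, the players compute $y_j^p=\Pi_j(a_j-\eta_jF_j(y^{p-1}))$ for $p=1,\dots,m$.
> 3. If $m^{j-1}$ divides $\tau$, player $j$ computes
> $$\hat G_j=1-\beta+\frac{\beta u_j}4-\frac{\|a_j-y_j^m\|}{\eta_jR}.$$
> It keeps the lower half of $I_j$ if $\hat G_j>0$, and the upper half otherwise. If $m^j$ divides $\tau$, it then resets $I_j$ to $[0,1]$.
>
> The next iterate $x_{k+1}$ is the point $y^m$ of the last trial.

Step 2 is an EG step with $m$ passes in place of two. The players share a clock and the input constants. Beyond these, each player uses only its own gradients and its own strategy set.

## 4 Main Results

### 4.1 P-games

**Assumption 4.1.** The map $F$ is $\ell$-Lipschitz on $\mathcal X$ and has P-modulus $\mu\in(0,\ell]$.

Under this assumption, (1) has a unique solution $x^*$ (Lemma A.1). We do not assume that $F$ is differentiable.

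**Theorem 4.2.** *Under Assumption 4.1, Algorithm 1 satisfies*

$$\mu\|x_k-x^*\|\le\operatorname{res}(x_k)\le\Big(1-\frac1{16\kappa}\Big)^kR_0.$$

*For $\epsilon<R_0$, it reaches $\operatorname{res}(x_k)\le\epsilon$ within $\lceil16\kappa\log(R_0/\epsilon)\rceil\,m^{N+1}$ evaluations of $F$. For fixed $N$, the factor $m^{N+1}$ is $O(\log^{N+1}(2\kappa))$.*

The proof is in Appendix A. Next we show that the unmodified methods also converge once their stepsizes are separated.

**Theorem 4.3.** *Suppose Assumption 4.1 and (3) hold. Run any method in (4) with*

$$\eta_j=\frac{(16\kappa)^{-3(j-1)}}{40\kappa\ell},\qquad j=1,\dots,N.$$

*Let $D_0=\|x_0-x^*\|+\|F(x^*)\|/\ell$ and $0<\epsilon\le D_0$. There is an absolute constant $C$ such that $\|x_t-x^*\|\le\epsilon$ whenever*

$$t\ge C(16\kappa)^{3N-1}\big(N\log(16\kappa)+\log(D_0/\epsilon)\big).$$

The players may be ordered arbitrarily. The stepsizes depend neither on the constraints nor on the starting point. Recall that a P-matrix is a square matrix whose principal minors are all positive.

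**Corollary 4.4.** *A real square matrix $A$ is a P-matrix if and only if there is a positive diagonal $H$ such that, for every $q$, the iteration $x\mapsto[x-H(Ax+q)]_+$ converges to a limit independent of its starting point.*

Both results are proved in Appendix B.

### 4.2 $P_0$-games

**Theorem 4.5.** *Let $F$ be an $\ell$-Lipschitz $P_0$-map, let $\mathcal X$ have diameter at most $D$, and let $0<\epsilon\le\ell D$. For fixed $N$, Algorithm 1 applied to $F(x)+\frac{\epsilon}{2D}(x-x_0)$ finds a point whose residual for $F$ is at most $\epsilon$ within $\tilde O((\ell D/\epsilon)^N)$ evaluations.*

Here $\tilde O$ hides logarithms of $\ell D/\epsilon$ and $R_0/\epsilon$. The proof is in Appendix A.

### 4.3 Discussion

**Key technical challenges.** Suppose players $1,\dots,j-1$ are in equilibrium and players $j+1,\dots,N$ are frozen. Only player $j$ can then be a witness, so it faces a strongly monotone problem. This reduced problem plays the role of the primal function in [1]. Tracking strategies in this way costs a power of $\kappa$ at every level.

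Algorithm 1 avoids this cost through two facts. First, some vector of stepsizes, each at most $1/(2\ell)$, lowers the *largest* residual by a factor $1-\Omega(1/\kappa)$. Smaller residuals are allowed to grow. Second, finding these stepsizes is itself a $P_0$-game, with one scalar per player. In that game, tracking can be done by bisection, and each level costs only a logarithm.

**Constraints.** With constant stepsizes, a small stepsize does not by itself make a constrained player slow, because its gradient need not vanish at equilibrium. We therefore add a linear gap term to the tracking potential. This term pays for motion toward the boundary.

## 5 Stepsize-Independent Lower Bounds

We first recall the classical barrier for strongly monotone problems (see, for example, [25]). Appendix C includes a short proof.

**Proposition 5.1.** *Fix $N$, $\ell>\mu>0$, and a deterministic method that makes $T$ evaluations of $F$. There is an $\ell$-Lipschitz game satisfying (3), with $x_0=0\ne x^*$, on which the output $\hat x$ obeys*

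$$\|\hat x-x^*\|\ge\frac1{\sqrt2}\Big(\frac{\kappa-1}{\kappa+1}\Big)^{T+1}\|x_0-x^*\|.$$

Thus Theorem 4.2 is optimal, for fixed $N$, up to powers of $\log\kappa$. Constant stepsizes are much further from this barrier.

**Theorem 5.2.** *There are absolute constants $c,C>0$ with the following property. Let $N\ge4$ and $\kappa=\ell/\mu\ge CN$. Fix a method in (4) and any positive stepsizes. Then there are an unconstrained linear game with scalar strategies, which is $\ell$-Lipschitz and satisfies (3), and a point $x_0\ne x^*$, such that either the iterates are unbounded or*

$$\|x_t-x^*\|\ge\big(1-(c\kappa)^{2-N}\big)^t\|x_0-x^*\|\quad\text{for all }t.$$

The proof follows the diverge-or-slow dichotomy of [1]. The unstable instance is a negative feedback cycle, a familiar obstacle to learning in games [24]. We add weak reverse edges to keep the modulus large, and we separate the slow players on the cycle to keep the Lipschitz constant small. Avoiding this instance forces the sorted stepsizes to decay geometrically.

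## 6 Conclusion

For a fixed number of players, uniform P-games have the same first-order complexity as strongly monotone games, up to logarithmic factors. Constant stepsizes also suffice for convergence, at cost $\kappa^{\Theta(N)}$.

Three questions remain open. The factor $m^{N+1}$ in Theorem 4.2 grows at least exponentially in $N$, and we do not know whether such growth is necessary. The exact exponent for constant stepsizes lies between $N-2$ and $3N-1$. Finally, we have no matching lower bound for Theorem 4.5.

---

# Appendix

## A Proof of Convergence of Algorithm 1

**Proof sketch.** Lemma A.1 describes the reduced problem of each player. Lemmas A.2 and A.3 show that the bisection schedule solves regularized scalar $P_0$-games. Lemma A.4 shows that choosing the stepsizes is such a game, and Lemma A.5 shows that its solution lowers the residual.

### A.1 Useful lemmas

Suppose $r_i\in F_i(x)+\mathcal N_i(x_i)$ and $r_i'\in F_i(x')+\mathcal N_i(x_i')$. The definition of the normal cone gives

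$$\langle x_i-x_i',F_i(x)-F_i(x')\rangle\le\langle x_i-x_i',r_i-r_i'\rangle, \tag{5}$$

$$x_i=\Pi_i\big(x_i+\eta(r_i-F_i(x))\big)\quad\text{for all }\eta>0. \tag{6}$$

**Lemma A.1 (Partial equilibria).** *Let Assumption 4.1 hold. For $0\le j\le N$ and $x\in\mathcal X$, there is a unique $\pi_j(x)\in\mathcal X$ with $\pi_j(x)_{>j}=x_{>j}$ at which players $1,\dots,j$ are in equilibrium. In particular $\pi_0(x)=x$ and $\pi_N(x)=x^*$. Moreover:*

*(a) $\|\pi_j(x)-\pi_j(y)\|\le2\kappa\|x_{>j}-y_{>j}\|$.*

*(b) For $v=\pi_{j-1}(x)$ and $w=\pi_j(x)$, we have $\|v-w\|\le2\kappa\|v_j-w_j\|$ and*

$$\langle v_j-w_j,F_j(v)-F_j(w)\rangle\ge\mu\|v_j-w_j\|\,\|v-w\|.$$

*Under (3), the right side can be replaced by $\mu\|v-w\|^2$.*

*(c) $\mu\|x-x^*\|\le\operatorname{res}(x)$.*

*Proof.* Freeze $x_{>j}$. For $i\le j$, intersect $\mathcal X_i$ with the ball of radius $M>\|F(x)\|/\mu$ around $x_i$. By Brouwer's theorem, the truncated game has an equilibrium $v$. If $v\ne x$, a witness $i$ for $(v,x)$ gives

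$$\mu\|v_i-x_i\|\|v-x\|\le\langle v_i-x_i,F_i(v)-F_i(x)\rangle\le\|v_i-x_i\|\|F(x)\|.$$

So $\|v-x\|<M$ and the truncation is inactive. This proves existence.

Let $v,w$ be any partial equilibria for $x,y$, and put $w'=(w_{\le j},x_{>j})$. If $v\ne w'$, a witness for $(v,w')$ has $i\le j$. By (5), $\langle v_i-w_i,F_i(v)-F_i(w)\rangle\le0$. Hence

$$\mu\|v-w'\|\le\|F(w)-F(w')\|\le\ell\|x_{>j}-y_{>j}\|.$$

This gives uniqueness and (a).

In (b), the first claim follows from (a), since $w=\pi_{j-1}(w)$. For the second, players $i>j$ have $v_i=w_i$, and players $i<j$ have a nonpositive inner product by (5). So only $j$ can be the witness in (2), or the maximizer in (3), when $v\ne w$.

For (c), apply (5) to a witness for $(x,x^*)$ with $r_i'=0$. ∎

**Lemma A.2 (Regularization).** *Let $F$ be an $\ell$-Lipschitz $P_0$-map and $0<\lambda\le\ell$. For any constant vector $z$, the map $F(x)+\lambda(x-z)$ is $2\ell$-Lipschitz and has P-modulus $\ell\,(\lambda/(3\ell))^N$.*

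*Proof.* Fix $x\ne y$. Relabel the players so that $a_i=\|x_i-y_i\|$ is nonincreasing, and put $T_k=(\sum_{i>k}a_i^2)^{1/2}$. Let $k\ge1$ be the first index with $T_k\le\lambda a_k/(2\ell)$. It exists because $T_N=0$.

For $i<k$ we have $T_{i-1}\le a_i+T_i\le(3\ell/\lambda)T_i$. Also $T_{k-1}\le\frac32a_k$. Therefore

$$\|x-y\|=T_0\le\tfrac32(3\ell/\lambda)^{N-1}a_k.$$

Put $y'=(y_{\le k},x_{>k})$, so that $\|y'-y\|=T_k$. A witness for $(x,y')$ has $i\le k$ and satisfies

$$\langle x_i-y_i,F_i(x)-F_i(y)\rangle+\lambda a_i^2\ge a_i(\lambda a_i-\ell T_k)\ge\tfrac\lambda2a_ia_k.$$

Combining the two displays proves the claim. ∎

**Lemma A.3 (Tracking by bisection).** *Let $G:[0,1]^N\to\mathbb R^N$ satisfy Assumption 4.1 with constants $\ell_G,\mu_G$, condition number $\kappa_G$ and equilibrium $u^*$. Run the interval updates of one epoch of Algorithm 1 with any values satisfying $|\hat G_j-G_j(u)|\le\ell_G2^{-m}$. Then the point $u$ of the last trial satisfies*

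$$\|u-u^*\|\le(7\kappa_G^2)^N2^{-m}.$$

*Proof.* Put $\delta_j=(7\kappa_G^2)^j2^{-m}$, and let $\pi_j$ refer to $G$. A *$j$-block* is a run of $m^j$ trials ending at a multiple of $m^j$. The vector $u_{>j}$ is constant in such a block. We prove by induction that its last trial has $\|u-\pi_j(u)\|\le\delta_j$. The case $j=0$ is trivial.

In a $j$-block, $w=\pi_j(u)$ is constant. Player $j$ starts from $[0,1]$ and bisects once at the end of each of the $m$ constituent $(j-1)$-blocks. At such a time put $v=\pi_{j-1}(u)$. By induction,

$$|\hat G_j-G_j(v)|\le2\ell_G\delta_{j-1}.$$

Player $j$ is in equilibrium at $w$, so Lemma A.1(b) gives $(u_j-w_j)G_j(v)\ge\mu_G(u_j-w_j)^2$. Thus $\hat G_j$ has the sign of $u_j-w_j$ whenever $|u_j-w_j|>2\kappa_G\delta_{j-1}$.

It follows that the left endpoint of $I_j$ stays at most $w_j+2\kappa_G\delta_{j-1}$, and the right endpoint stays at least $w_j-2\kappa_G\delta_{j-1}$. The last midpoint is an endpoint of such an interval of length $2^{-m}$. So in the last trial $|u_j-w_j|\le3\kappa_G\delta_{j-1}$. By Lemma A.1(b),

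$$\|u-w\|\le\|u-v\|+\|v-w\|\le(1+6\kappa_G^2)\delta_{j-1}\le\delta_j.\qquad∎$$

### A.2 Key lemmas, and proof of Theorems 4.2 and 4.5

Fix an epoch with $\operatorname{res}(a)\le R$. Choose $r_i^0\in F_i(a)+\mathcal N_i(a_i)$ with $\|r_i^0\|\le R$. For $u\in[0,1]^N$, let $\eta_i=(\sigma+u_i)/(4\ell)$ and

$$T_u(x)_i=\Pi_i(a_i-\eta_iF_i(x)).$$

Since $\eta_i\le1/(2\ell)$, the map $T_u$ is a $\frac12$-contraction of $\mathcal X$. Let $x(u)$ be its fixed point, and define

$$r_i(u)=\frac{a_i-x_i(u)}{\eta_i}\in F_i(x(u))+\mathcal N_i(x_i(u)),\qquad h_i(u)=1-\beta-\frac{\|r_i(u)\|}R.$$

By (6) at $a$ and nonexpansiveness, $\|T_u(x)_i-a_i\|\le\eta_i(R+\ell\|x-a\|)$. Consequently

$$\|T_u(a)-a\|\le\frac{\sqrt NR}{2\ell},\qquad\|x(u)-a\|\le\frac{\sqrt NR}\ell,\qquad\|r_i(u)\|\le2\sqrt NR. \tag{7}$$

**Lemma A.4 (The stepsize game).** *The map $h$ is a $P_0$-map on $[0,1]^N$. It is $K$-Lipschitz with $K=6\sqrt N/\sigma=48N\kappa$.*

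*Proof.* Take $u\ne u'$, and use primes for quantities at $u'$.

Suppose the pair has no witness. Then $(\eta_i-\eta_i')(\|r_i\|-\|r_i'\|)>0$ whenever $u_i\ne u_i'$. Since $x_i'-x_i=\eta_ir_i-\eta_i'r_i'$,

$$-\langle x_i-x_i',r_i-r_i'\rangle=\frac{\eta_i+\eta_i'}2\|r_i-r_i'\|^2+\frac{\eta_i-\eta_i'}2\big(\|r_i\|^2-\|r_i'\|^2\big).$$

The right side is nonnegative for every $i$ and positive for some $i$. So $x\ne x'$, and by (5), $\langle x_i-x_i',F_i(x)-F_i(x')\rangle\le0$ for all $i$. This contradicts (2).

For the Lipschitz bound, (6) with stepsize $\eta_i'$ gives

$$x_i=\Pi_i\big(a_i-\eta_i'F_i(x)+(\eta_i'-\eta_i)r_i\big).$$

By (7), $\|T_{u'}(x)-x\|\le\sqrt NR\|u-u'\|/(2\ell)$. Hence $\|x-x'\|\le\sqrt NR\|u-u'\|/\ell$. Finally,

$$\eta_i'(r_i'-r_i)=x_i-x_i'+(\eta_i-\eta_i')r_i,\qquad\eta_i'\ge\frac{\sigma}{4\ell}.$$

Together these give $\|r-r'\|\le(6\sqrt N/\sigma)R\|u-u'\|$. ∎

Put $G(u)=h(u)+\beta u/4$ and $Z=12K/\beta=4608N\kappa^2$. By Lemma A.2, $G$ satisfies Assumption 4.1 with $\ell_G=2K$ and $\kappa_G=2Z^N$. Let $u^*$ be its equilibrium on $[0,1]^N$.

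**Lemma A.5 (Residual descent).** *For every $i$, $\|r_i(u^*)\|\le(1-3\beta/4)R$.*

*Proof.* Write $x=x(u^*)$ and $r_i=r_i(u^*)$. The equilibrium conditions give

$$u_i^*<1\ \Rightarrow\ \|r_i\|\le(1-3\beta/4)R,\qquad u_i^*>0\ \Rightarrow\ \|r_i\|\ge(1-\beta)R.$$

It therefore suffices to show that no $u_i^*$ equals $1$.

Define $a'$ by $a_i'=x_i$ if $u_i^*=0$, and $a_i'=a_i$ otherwise. Each replaced block moves by $\eta_i\|r_i\|\le\sigma R/(4\ell)$. So $\ell\|a-a'\|\le\beta R/4$.

If $x\ne a'$, a witness $i$ for $(x,a')$ has $u_i^*>0$. By (5) and $x_i-a_i=-\eta_ir_i$,

$$\begin{aligned}\mu\|x_i-a_i\|\|x-a'\|&\le\langle x_i-a_i,r_i-r_i^0\rangle+\ell\|a-a'\|\|x_i-a_i\|\\&\le\|x_i-a_i\|\big(R-\|r_i\|+\beta R/4\big).\end{aligned}$$

In all cases, then, $\|x-a'\|\le5\beta R/(4\mu)=5R/(32\ell)$. But a player with $u_i^*=1$ would have

$$\|x_i-a_i'\|=\eta_i\|r_i\|\ge\frac{(1-\beta)R}{4\ell}\ge\frac{7R}{32\ell}.$$

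So there is no such player. ∎

**Proof of Theorem 4.2.** In a trial with parameter $u$, put $\hat r_i=(a_i-y_i^m)/\eta_i$. By (7) and contraction, both $\|y^m-x(u)\|$ and $\|y^m-y^{m-1}\|$ are at most $2^{-m}\sqrt NR/\ell$. Hence

$$\|\hat r_i-r_i(u)\|\le K2^{-m}R,\qquad\|F(y^m)-F(y^{m-1})\|\le K2^{-m}R.$$

The first bound shows that Lemma A.3 applies. Since $7\kappa_G^2\le Z^{2N+1}$ and $2^m\ge Z^{4N^2}$, the last trial has $\|u-u^*\|\le1/Z$.

By the definition of $y^m$,

$$\hat r_i+F_i(y^m)-F_i(y^{m-1})\in F_i(y^m)+\mathcal N_i(y_i^m).$$

Lemmas A.4 and A.5 now give

$$\frac{\operatorname{res}(x_{k+1})}R\le1-\frac{3\beta}4+\frac KZ+2K2^{-m}\le1-\frac{3\beta}4+\frac{3K}Z=1-\frac\beta2.$$

Induction on $k$ and Lemma A.1(c) prove the rate. Each epoch uses $m^{N+1}$ evaluations. ∎

**Proof of Theorem 4.5.** By Lemma A.2 with $\lambda=\epsilon/(2D)$, the regularized map satisfies Assumption 4.1 with condition number $2(6\ell D/\epsilon)^N$. Apply Theorem 4.2 with accuracy $\epsilon/2$. Removing the regularizer changes the residual by at most $\lambda D=\epsilon/2$. ∎

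## B Proof of Convergence with Constant Stepsizes

**Proof sketch.** Player $j$ tracks the moving target $\pi_j(x_t)$. It is disturbed by the errors of faster players and the motion of slower ones. Geometric weights absorb the first disturbance, and geometric stepsizes absorb the second.

Rescale so that $\ell=1$ and $\mu=1/\kappa$. Write $x=x_t$, $y=y_t$ and $x^+=x_{t+1}$. Define

$$E_j=\|x-\pi_j(x)\|,\qquad q_j=\|x_j^+-x_j\|/\eta_j,\qquad b=\|y-x\|,$$

$$U_j(x)=\tfrac12\|x_j-\pi_j(x)_j\|^2+\tfrac1{16\kappa}\big\langle F_j(\pi_j(x)),\,x_j-\pi_j(x)_j\big\rangle.$$

Both terms of $U_j$ are nonnegative. Note that $E_0=0$ and $E_N=\|x-x^*\|$.

### B.1 Key lemmas

**Lemma B.1 (Tracking).** *With $\alpha_j=\eta_j/(128\kappa)$,*

$$\frac{(1+\alpha_j/2)U_j(x^+)-U_j(x)}{\eta_j}\le-\frac{E_j^2}{16\kappa}-\frac{q_j^2}{32\kappa}+2\kappa E_{j-1}^2+3\kappa b^2+2^{11}\kappa^3\sum_{i>j}\frac{\eta_i^2}{\eta_j^2}q_i^2.$$

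*Proof.* Write $\eta=\eta_j$, $\alpha=\alpha_j$, $v=\pi_{j-1}(x)$ and $w=\pi_j(x)$. Put

$$\xi=F_j(y)-F_j(w),\qquad\psi(z)=\langle F_j(w),z-w_j\rangle.$$

Then $\|\xi\|\le E_j+b$, and $\psi\ge0$ on $\mathcal X_j$.

*Step 1: a frozen target.* Let $e=\|x_j^+-w_j\|$ and $\tilde U=e^2/2+\psi(x_j^+)/(16\kappa)$. The projection inequality states that, for $z\in\mathcal X_j$,

$$2\eta\langle F_j(w)+\xi,x_j^+-z\rangle\le\|x_j-z\|^2-\|x_j^+-z\|^2-\eta^2q_j^2.$$

Take $z=x_j$ and $z=w_j$, and apply Young's inequality to $\langle\xi,x_j^+-x_j\rangle$. This gives

$$\psi(x_j^+)-\psi(x_j)\le\tfrac\eta2(\|\xi\|^2-q_j^2),$$

$$\tfrac12e^2-\tfrac12\|x_j-w_j\|^2\le-\eta\psi(x_j^+)-\eta\langle\xi,x_j-w_j\rangle+\tfrac{\eta^2}2\|\xi\|^2.$$

Let $\delta=\|v-w\|$. Then $\delta\ge\|x_j-w_j\|$ and $\delta^2\ge E_j^2/2-E_{j-1}^2$. By Lemma A.1(b),

$$\langle\xi,x_j-w_j\rangle\ge\frac{\delta^2}\kappa-\delta(E_{j-1}+b)\ge\frac{E_j^2}{4\kappa}-2\kappa E_{j-1}^2-\kappa b^2.$$

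Since $\eta\le1/(16\kappa)$, these inequalities combine to

$$\frac{\tilde U-U_j(x)}\eta\le-\psi(x_j^+)-\frac{E_j^2}{8\kappa}-\frac{q_j^2}{32\kappa}+2\kappa E_{j-1}^2+2\kappa b^2.$$

By (6) at $w$, we have $e\le E_j+\eta\|\xi\|\le2E_j+b$. So $\tilde U\le4E_j^2+b^2+\psi(x_j^+)$, and

$$\frac{(1+2\alpha)\tilde U-U_j(x)}\eta\le-\frac{E_j^2}{16\kappa}-\frac{q_j^2}{32\kappa}+2\kappa E_{j-1}^2+3\kappa b^2. \tag{8}$$

*Step 2: moving the target.* Let $w^+=\pi_j(x^+)$ and $d=\|w^+-w\|$. Lemma A.1(a) gives $d^2\le4\kappa^2\sum_{i>j}\eta_i^2q_i^2$. Since $\psi(w_j^+)\ge0$,

$$\langle F_j(w^+),x_j^+-w_j^+\rangle\le\psi(x_j^+)+d(e+d).$$

Therefore $U_j(x^+)\le\tilde U+2ed+d^2\le(1+\alpha)\tilde U+3d^2/\alpha$. It follows that

$$(1+\alpha/2)U_j(x^+)\le(1+2\alpha)\tilde U+4d^2/\alpha.$$

Combining this with (8) finishes the proof. ∎

**Lemma B.2 (Extrapolation error).** *Let $c_t=\|x_t-y_{t-1}\|$ for OGDA, and $c_t=0$ for GDA and EG. Then*

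$$b^2+c_{t+1}^2\le4\|x^+-x\|^2+c_t^2/2.$$

*Proof.* For GDA the left side is zero. Otherwise put $\Delta=\|x^+-x\|$ and $g=\|x^+-y\|$. Nonexpansiveness gives $g\le\eta_1(b+c_t)\le(\Delta+g+c_t)/4$. So $c_{t+1}\le g\le(\Delta+c_t)/3$ and $b\le(4\Delta+c_t)/3$. Square and add.∎

### B.2 Proof of Theorem 4.3 and Corollary 4.4

Multiply Lemma B.1 by $\omega_j=(64\kappa^2)^{-j}$ and sum over $j$. The positive terms are handled as follows.

- The positive coefficient of $E_j^2$ is at most $2\kappa\omega_{j+1}=\omega_j/(32\kappa)$.
- The positive coefficient of $q_i^2$ is at most $2^{11}\kappa^3\omega_i\sum_{k\ge1}(2^{-18}\kappa^{-4})^k\le\omega_i/(64\kappa)$.
- The coefficient of $b^2$ is at most $6\kappa\omega_1$.

Now add Lemma B.2 with weight $6\kappa\omega_1$. This cancels the $b^2$ term. It adds $24\kappa\omega_1\eta_i^2\le\omega_i/(64\kappa)$ to the coefficient of $q_i^2$. Hence the potential

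$$V_t=\sum_j\frac{\omega_j}{\eta_j}U_j(x_t)+3\kappa\omega_1c_t^2$$

satisfies

$$\Big(1+\frac{\eta_N}{256\kappa}\Big)V_{t+1}\le V_t-\frac{\omega_N}{32\kappa}\|x_t-x^*\|^2.$$

Lemma A.1(a) gives $\|\pi_j(x_0)-x^*\|\le2\kappa\|x_0-x^*\|$. So $U_j(x_0)\le5\kappa^2D_0^2$, and $V_0\le5\kappa^2D_0^2/\eta_N$ because $c_0=0$. We conclude that

$$\|x_t-x^*\|^2\le\frac{160\kappa^3D_0^2}{\omega_N\eta_N}\Big(1+\frac{\eta_N}{256\kappa}\Big)^{-t}.$$

The logarithm of $160\kappa^3/(\omega_N\eta_N)$ is $O(N\log(16\kappa))$, and $\kappa/\eta_N\le(16\kappa)^{3N-1}$. This proves Theorem 4.3. ∎

For the corollary, we use the classical equivalence of the following statements [26, Section 3.3]:

1. $A$ is a P-matrix.
2. $\max_ix_i(Ax)_i>0$ for every $x\ne0$.
3. For every $q$, problem (1) with $F(x)=Ax+q$ on the nonnegative orthant has a unique solution.

By compactness of the sphere, the second statement gives (3) with constants independent of $q$. Theorem 4.3 then supplies $H$. Conversely, the fixed points of the iteration are exactly the solutions of (1). Convergence to a limit independent of the start therefore gives the third statement. ∎

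## C Proof of the Lower Bounds

### C.1 Proof of Proposition 5.1

We use the standard resisting oracle. Let $\mathcal X_1=\mathbb R^{3T+3}$, and make the other strategy sets $\{0\}$. Let $z_1,\dots,z_T$ be the queries and $z_{T+1}=\hat x$.

Choose orthonormal vectors $v_1,\dots,v_{2T+2}$ adaptively, so that $v_k\perp z_t$ whenever $k>t$. Put $\rho=(\kappa-1)/(\kappa+1)$ and

$$S=\sum_{k<2T+2}v_{k+1}v_k^\top,\qquad F_1(x)=\frac{\ell+\mu}2(x-\rho Sx-v_1).$$

The answer to query $t$ involves only $v_1,\dots,v_{t+1}$, so the construction is consistent. Since $\|S\|\le1$, the map is $\ell$-Lipschitz and $\mu$-strongly monotone.

Its zero is $x^*=\sum_k\rho^{k-1}v_k$. The output is orthogonal to the last $T+1$ vectors. Hence $\|\hat x-x^*\|^2\ge\frac12\rho^{2T+2}\|x^*\|^2$. ∎

### C.2 Proof of Theorem 5.2

Let $S$ now be the signed cyclic shift $S(y_1,y_2,y_3,y_4)=(-y_4,y_1,y_2,y_3)$, and let $E=\operatorname{diag}(1,0,0,0)$.

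**Lemma C.1 (An unstable cycle).** *There are absolute constants $\gamma\in(0,\frac12]$ and $c_0,C_0>0$ with the following property. If $\nu\in[0,1]$ and $\|B-E-S\|\le2\gamma$, then $\det(B+z\operatorname{diag}(\nu,1,1,1))$ has a root with $\operatorname{Re}z\ge c_0$ and $|z|\le C_0$.*

*Proof.* For $B=E+S$, the polynomial is $\nu z^4+z^3+1$. The reciprocals of its roots sum to zero. If no root had positive real part, all roots would be purely imaginary and the polynomial would be even, which it is not.

A root with positive real part persists under small changes of $(\nu,B)$, by Rouché's theorem. Compactness of $[0,1]$ makes the constants uniform. ∎

Put $\Lambda=40\mu/\gamma^4$ and $c=\gamma^4/160$.

**Lemma C.2 (Hard instance).** *Suppose $\eta_1\ge\eta_2\ge\eta_3\ge\eta_4$ and $\eta_2/\eta_4\le(c\kappa)^2$. There is a $4\times4$ matrix $A$ with $\|A\|\le\ell$ that satisfies (3) with modulus $2\mu$. Moreover, $HA$ has an eigenvalue $-\Lambda\eta_2z$ with $\operatorname{Re}z\ge c_0$ and $|z|\le C_0$.*

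*Proof.* Order the coordinates so that $H=\operatorname{diag}(\eta_1,\eta_3,\eta_2,\eta_4)$. Define

$$W=\Lambda\operatorname{diag}\Big(1,\frac{\eta_2}{\eta_3},1,\frac{\eta_2}{\eta_4}\Big),\qquad A=W^{1/2}(E+S-\gamma S^\top)W^{1/2}+\gamma\Lambda I.$$

*Norm.* Coordinates 2 and 4 are not adjacent on the cycle. So every absolute row and column sum is at most $4\Lambda\sqrt{\eta_2/\eta_4}\le\ell$.

*Eigenvalue.* The matrix $B=W^{-1/2}AW^{-1/2}$ is within $2\gamma$ of $E+S$. Also

$$A+\Lambda\eta_2zH^{-1}=W^{1/2}\big(B+z\operatorname{diag}(\eta_2/\eta_1,1,1,1)\big)W^{1/2}.$$

Lemma C.1 gives the required eigenvalue.

*Modulus.* Fix $x\ne0$. Put $y=W^{1/2}x$ and $e_k=y_k(Sy)_k$, with indices modulo 4. Then

$$x_k(Ax)_k=A_{kk}x_k^2+e_k-\gamma e_{k+1},\qquad A_{kk}\ge\gamma\Lambda.$$

Let $M=\max\{0,\max_kx_k(Ax)_k\}$. Then $e_k-\gamma e_{k+1}\le M$ for all $k$, which implies $\max_ke_k\le2M$.

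Since $\prod_ke_k=-\prod_ky_k^2\le0$, some $e_k$ is nonnegative. Starting there and using $e_{k+1}\ge(e_k-M)/\gamma$, we get $\min_ke_k\ge-3M/\gamma^3$. Thus

$$\gamma\Lambda x_k^2\le M-e_k+\gamma e_{k+1}\le5M/\gamma^3.$$

Summing over $k$ gives $M\ge\gamma^4\Lambda\|x\|^2/20=2\mu\|x\|^2$. ∎

**Proof of Theorem 5.2.** Consider a mode of $HA$ with eigenvalue $\lambda\ne0$. GDA multiplies it by $1-\lambda$, and EG multiplies it by $1-\lambda+\lambda^2$. OGDA acts on $(x_t,y_{t-1})$ by

$$\begin{pmatrix}1-\lambda&\lambda^2\\1&-\lambda\end{pmatrix},\qquad\text{with eigenvalues}\quad\frac{1-2\lambda\pm\sqrt{1+4\lambda^2}}2.$$

The initial state $(1,1)$ is not an eigenvector of this matrix, and no eigenvector has first coordinate zero. So both eigenvalues appear in $x_t$ when they are distinct. Two facts follow for all three methods:

- A real $\lambda>2$ produces unbounded iterates.
- For small $|\lambda|$, the iterates contain a mode with multiplier $1-\lambda+O(|\lambda|^2)$.

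If a complex starting point gives unbounded iterates, so does its real or imaginary part.

Take $C$ large and sort the stepsizes as $\eta_1\ge\dots\ge\eta_N$. A game on some of the players with modulus $2\mu$ extends to all players by setting $F_i(x)=\ell x_i$ for the others. Since $\ell/N\ge2\mu$, the extension satisfies (3) with modulus $\mu$.

*Case 1: $\eta_1>2/\ell$.* The game $F(x)=\ell x$ gives unbounded iterates.

*Case 2: $\eta_1\le2/\ell$, and $\eta_i/\eta_{i+2}\le(c\kappa)^2$ for some $2\le i\le N-2$.* Apply Lemma C.2 to players $i-1,\dots,i+2$. We obtain $\lambda=-\theta z$ with $\theta=\Lambda\eta_i\le80/(\gamma^4\kappa)$. The corresponding multiplier has real part at least $1+c_0\theta-O(C_0^2\theta^2)$. This exceeds $1$ for large $C$, so the iterates are unbounded.

*Case 3: neither case holds.* Chaining the inequalities $\eta_i/\eta_{i+2}>(c\kappa)^2$ gives $\eta_N\le(2/\ell)(c\kappa)^{3-N}$. Take $F_N(x)=2\mu x_N$, and start at the $N$th unit vector. The relevant eigenvalue is

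$$\lambda=2\mu\eta_N\le(c\kappa)^{2-N}\le\tfrac12.$$

In this coordinate, all three methods satisfy $0\le y_t\le x_t$. For OGDA this follows by induction from $0\le y_{t-1}\le2x_t$. Hence $x_{t+1}=x_t-\lambda y_t\ge(1-\lambda)x_t$, which is the claimed bound. ∎
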